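# The Price of Causality in Monarch Convolutions: Tight Padding Bounds for Separable Transforms and Precision Bounds for Arbitrary Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional sequence models become causal by padding their inputs before a fast transform. The order-$p$ causal construction of Monarch Mixer multiplies $p$-variate polynomials with $n=m^p$ coefficients and pads to length about $2^pn$. Its authors asked whether a blowup of 2 is possible. We determine how far the padding can be reduced when the map, a convolution that is causal along all $p$ axes, is kept fixed. The answer is governed by the constant $\beta=p+1-p/m$.

We compute this map with a complex Monarch matrix of size $\beta n$, and with real Monarch matrices of size $(p+1)n$. Length $\beta n$ is necessary whenever the kernel transform is separable, which covers every product basis at every set of evaluation points. The other two transforms may be arbitrary. In the original format of equal blocks and digitwise padding, every choice of Monarch matrices needs length $(2m-1)^p$.

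We then allow an error $\varepsilon\to0$, at fixed dimensions, and remove all restrictions on the transforms. Without padding, the word length of the entrywise products must grow by exactly the same factor $\beta$. For $p=1$, we determine the optimal growth exponent to within a factor $3/2$ at every length from $n$ to $2n-2$.

## 1 Introduction

Long convolutions are computed by transforming the kernel and the input, multiplying entrywise, and transforming back. A transform of length $n$ wraps late positions around to early ones, so causal models pad to a length $N>n$. The *blowup* $N/n$ multiplies the number of entrywise products and the size of the intermediate arrays.

Fu et al. [1] use Monarch matrices [2] as the transforms. Raising the order $p$ lowers the cost of a transform to $O(pN^{1+1/p})$, but their causal construction for general $p$ has blowup $2^p$. They close by asking whether this blowup can be avoided, ideally in favor of 2. We study the quantitative question: *how much padding does this convolution need, and what is lost by using less?*

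**Exact Settings.** We reduce the blowup from exponential to linear in $p$ by evaluating along a curve instead of a grid. Over $\mathbb C$ the blowup is
$$\beta=p+1-\frac pm,$$
and over $\mathbb R$ it is $p+1$. The FLOP count drops from $O(p2^pn^{1+1/p})$ to $O(p^2n^{1+1/p})$.

We prove that $\beta$ is optimal whenever each row of the kernel transform factors along the $p$ axes. In this class, blowup 2 is impossible for all $p,m\ge2$ except $p=m=2$. Our constructions depart from the format of [1], which has equal block sizes and pads each digit separately. We show that this departure is necessary for all Monarch matrices, separable or not.

**Approximate Settings.** One can pad less and damp the wraparound, at the cost of larger intermediate values. We bound this cost for arbitrary dense transforms. With no padding, $L$ correct bits need words of $\beta L\pm O_{m,p}(1)$ bits. For ordinary causal convolution ($p=1$), saving even one of the $2n-1$ products needs words of at least $\frac43L-O_n(1)$ bits.

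**Summary.** Causality along $p$ axes costs a factor $\beta$ in length for exact separable schemes, and the same factor in precision for arbitrary unpadded schemes. The body gives the statements and the main ideas. The Appendix gives complete proofs.

## 2 Preliminaries

This section fixes the map to be computed and the model of computation. We write $[m]=\{0,\dots,m-1\}$, take $m\ge2$ and $p\ge1$, and work over $\mathbb F\in\{\mathbb R,\mathbb C\}$. Norms are Euclidean norms and their operator norms.

**Causal Convolution.** For $k,u$ indexed by $[m]^p$, define
$$(k*u)_{\mathbf r}=\sum_{\mathbf j+\mathbf j'=\mathbf r}k_{\mathbf j}u_{\mathbf j'},\qquad \mathbf r\in[m]^p. \tag{1}$$
This is multiplication in $\mathcal A=\mathbb F[x_1,\dots,x_p]/(x_1^m,\dots,x_p^m)$, which has dimension $n=m^p$.

Map (1) underlies the construction in [1, Appendix D.6]. To see this, use the Chebyshev basis
$$c_0=1,\qquad c_d(\theta)=2\cos d\theta\quad(d>0).$$
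That construction attaches input $\mathbf j$ to $\prod_a c_{m-1-j_a}(\theta_a)$ and multiplies the two resulting polynomials. The coefficient of $\prod_a c_{2m-2-r_a}(\theta_a)$ in the product is (1). We take these $n$ leading coefficients as the output. The learned bases of [1] alter (1) by triangular changes of basis along each axis.

A lower bound must fix the map, since the entrywise product is already causal with no padding. For $p>1$, map (1) also differs from ordinary causal convolution of length $n$, because no carries pass between digits. A DFT of length $2n$ computes the latter.

**Schemes.** A *scheme of length $N$* consists of $K,U\in\mathbb F^{N\times n}$ and $C\in\mathbb F^{n\times N}$. It outputs $C(Kk\odot Uu)$, where $\odot$ is the entrywise product. It is *exact* if its output always equals $k*u$. Padding and output selection are absorbed into the three matrices.

A scheme is *separable* if
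$$K[i,\mathbf j]=\prod_{a=1}^pK_a[i,j_a]$$
for some $K_1,\dots,K_p\in\mathbb F^{N\times m}$. Nothing is required of $U$ or $C$. Evaluating a product basis $\prod_aq_{a,j_a}(X_a)$ at any $N$ points of $\mathbb F^p$ gives a separable $K$. Thus the order-$p$ causal construction of [1] is separable. For $p=1$, every scheme is separable.

**Monarch Matrices.** An order-$p$ Monarch matrix with block sizes $b_1,\dots,b_p$ has rows and columns indexed by $\prod_a[b_a]$, and entries
$$M[\mathbf i,\mathbf j]=\prod_{a=1}^pB_a[i_1,\dots,i_a;\,j_a,\dots,j_p]. \tag{2}$$
Equal block sizes give the definition in [1, Appendix D.6]. Up to permutations, $M$ is a product of $p$ block-diagonal matrices, and the $a$-th has blocks of size $b_a$. If $M$ is invertible, inverting these blocks shows that $M^{-\top}$ also has the form (2). Applying $M$ or $M^{-1}$ takes $O(N\sum_ab_a)$ FLOPs.

**Error and Word Length.** A scheme has *error at most $\varepsilon$* if, for all $k$ and $u$,
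$$\|C(Kk\odot Uu)-k*u\|\le\varepsilon\|k\|\|u\|.$$
Let $K_i,U_i$ denote rows and $C_i$ columns. The *growth factor* [3] and the *word length* are
$$\gamma=\sum_i\|K_i\|\|U_i\|\|C_i\|,\qquad \ell=\log_2(\gamma/\varepsilon).$$
On unit inputs, relative perturbations of size $2^{-\ell}$ in the products move the output by at most $\varepsilon$. In the worst case they move it by at least $\varepsilon/N$. So $\ell$ is the precision that the products need, up to $\log_2N$ bits.

## 3 Causal Monarch Convolutions with Linear Blowup

We give two constructions. The first uses a single transform for the kernel, the input and the output.

**Theorem 1.** *Let $N=\beta n=m^{p-1}(m+p(m-1))$. There is a complex order-$p$ Monarch matrix $M$ with block sizes $(m+p(m-1),m,\dots,m)$, and a placement $\mathrm{Pad}$ of $n$ entries among $N$ zeros, such that*
$$k*u=\mathrm{Pad}^{\top}M^{-1}\big(M\,\mathrm{Pad}\,k\odot M\,\mathrm{Pad}\,u\big).$$
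*The matrix $M/\sqrt N$ is unitary, and the scheme is separable.*

Here $M$ is the Fourier transform of $\mathbb Z^p/\Lambda$ for a skew lattice $\Lambda$. Unwanted coefficients of the product may collide with each other, but never with a wanted one. Grid padding prevents both kinds of collision, which is why it is longer.

Like the construction of [1], the second uses only real numbers.

**Theorem 2.** *There are real order-$p$ Monarch matrices $M_0,M_{1/2}$ of size $(p+1)n$, with block sizes $((p+1)m,m,\dots,m)$, such that $k*u$ consists of the last $n$ entries of*
$$M_0^{-1}\big(M_{1/2}(k,\mathbf 0)\odot M_{1/2}(u,\mathbf 0)\big).$$
*The scheme is separable. Both matrices have condition number at most $\sqrt2\,(2p+2)^p$, independently of $m$.*

The evaluation points lie on the curve $c_m(\theta_1)=\dots=c_m(\theta_p)$. The product has degree at most $p$ in this common value, and (1) is its leading coefficient.

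## 4 Theoretical Analysis: Lower Bounds on Padding and Precision

We first show that the constructions above have the right length. We then bound the cost of going below it.

**Separable Schemes.** Our main lower bound matches Theorem 1 for every $m$ and $p$.

**Theorem 3.** *Every exact separable scheme over $\mathbb R$ or $\mathbb C$ has length $N\ge\beta n$.*

The proof starts with the image of $U$, which has dimension $n$, and multiplies it by the kernel transforms one axis at a time. Multiplication by $x_a$ is nilpotent, while the scheme simulates it with diagonal matrices. We show that this forces $n-n/m$ new dimensions at each axis, however much padding the earlier axes used.

**Equal Block Sizes.** Call a scheme *digitwise Monarch* if $K$, $U$ and $C^\top$ consist of columns of three Monarch matrices with common block sizes. In each matrix, the column for $\mathbf j$ must be $(\iota_1(j_1),\dots,\iota_p(j_p))$ for some injections $\iota_a:[m]\to[b_a]$. Separability is not assumed.

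**Theorem 4.** *Every exact digitwise Monarch scheme has $b_1\ge2m-1$. If its block sizes are equal, then $N\ge(2m-1)^p$.*

Thus the block size $2m$ in [1] is within one of the best possible in its format.

**No Padding.** From here on, $K$, $U$ and $C$ are arbitrary complex matrices.

**Theorem 5.** *Let $0<\varepsilon\le1/(16pm)$. Every scheme of length $N=n$ and error at most $\varepsilon$ has*
$$\gamma\ge\tfrac14(8m\varepsilon)^{-(\beta-1)},$$
*and some such scheme has $\gamma\le n^{3/2}(\varepsilon/\sqrt n)^{-(\beta-1)}$. Hence the optimal word length is $\beta\log_2(1/\varepsilon)\pm O_{m,p}(1)$.*

To leading order as $\varepsilon\to0$, the best unpadded scheme therefore stores as many bits in its products as the scheme of Theorem 1.

**Partial Padding.** For one axis, we can treat every intermediate length.

**Theorem 6.** *Let $p=1$, $n\le N\le2n-2$ and $0<\varepsilon\le1/2$. Put*
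$$s=N-n+1,\qquad h=\max\{\lceil n/2\rceil,\ n-s\}.$$
*Every scheme of length $N$ and error at most $\varepsilon$ satisfies*

*(a) $\gamma\ge\frac1{2n}\,\varepsilon^{-(2n-1-N)/n}$;*

*(b) $\gamma\ge\alpha_n\,\varepsilon^{-h/(h+s)}$, where $\alpha_n>0$ depends only on $n$.*

*Some such scheme has $\gamma\le n^2\varepsilon^{-(n-1)/N}$.*

The exponent in (b) always exceeds $1/3$. It equals the upper exponent $(n-1)/N$ when $N=n$ or $n\le3$. In general, with $\sigma=s/(n-1)\le1$, the ratio of the upper exponent to the lower one is
$$\frac{1+s/h}{1+\sigma}\le\frac{1+2\sigma}{1+\sigma}\le\frac32.$$
The loss of precision therefore does not fade as the padding grows. The exponent stays above $1/3$ through length $2n-2$, and drops to zero at $2n-1$.

Part (a) has explicit constants. Since $N\ge n$, it implies
$$N\ell\ge(2n-1)\log_2(1/\varepsilon)-N\log_2(2n).$$
So no reduction in padding lowers the leading term in the total number of bits.

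## 5 Related Work

**Truncated Polynomial Products.** The case $p=1$ of Theorem 3 is due to Fiduccia and Zalcstein [4] and Winograd [5]. Filtering by powers of the radical, as our proof does, goes back to Alder and Strassen [6]. The best published lower bounds that we know for (1) in general come from Bläser [7]. They give $(3-o(1))n$ as $p\to\infty$ [8]. They apply to all schemes, but the resulting blowup stays below 3.

On the algorithmic side, Schost [9] multiplies multivariate series by deformation and interpolation, following Bini [10]. Subset convolution [11] is the case $m=2$. We also recall a method with $O(p)$ blowup from informal notes of Baitian Li. We do not claim the idea of linear blowup. Theorem 2 carries out the deformation over the reals, using skew cosine transforms of the kind studied by Püschel and Moura [12].

**Tensor Products.** For $m=2$, the count $2^{p-1}(p+2)$ in Theorem 1 is an upper bound of Ballico et al. [13] for products of W-states. Canino, Casarotti and Santarsiero [14] extend it using the curve $x_1^2=\dots=x_p^2$, and Gałązka [15] gives related bounds for two factors. Chen and Friedland [16] prove the lower bound 8 for $p=m=2$. In that literature, all three transforms factor along the axes. Theorem 3 restricts only one transform and holds for every $m$.

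**Approximate Algorithms.** The upper bounds in Theorems 5 and 6 use Bini's scaled roots of unity [17]. The lower bound in Theorem 5 is a multivariate form of the perturbation estimate for a Jordan block; see Davies [18]. Bini, Lotti and Romani [19] balance truncation against rounding for a given algorithm. Liu [20] develops a general theory that optimizes over algorithms, and treats a filter with two taps as an example. Theorem 6 treats kernels of full length at every intermediate $N$.

## 6 Discussion and Conclusion

For the convolution (1), the blowup $2^p$ can be reduced to $p+1-p/m$. No separable scheme improves on this, and dropping the padding altogether costs the same factor in precision.

Two gaps remain. First, we do not determine the least length of a nonseparable exact scheme. Some hypothesis in Theorem 3 is needed, since seven products suffice for $p=m=2$ [21]. Second, Theorem 6 does not give the exact exponent when $N>n$ and $n\ge4$.

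# Appendix

Appendix A verifies the two constructions. Appendix B proves the bounds on padding and then the bounds on precision.

## A Missing Details from Section 3

### A.1 Proof of Theorem 1

We begin with the Cooley–Tukey factorization for abelian groups.

**Lemma 1.** *Let $\Gamma$ be an abelian group of order $b_1\cdots b_p$. With suitably ordered rows and columns, its character table is a Monarch matrix with block sizes $b_1,\dots,b_p$.*

*Proof.* Choose subgroups $0=\Gamma_0\subset\dots\subset\Gamma_p=\Gamma$ with successive indices $b_a$. Let $g_a(j)$, for $j\in[b_a]$, represent the cosets of $\Gamma_{a-1}$ in $\Gamma_a$. Every element of $\Gamma$ is uniquely $\sum_ag_a(j_a)$.

Each character of $\Gamma_{a-1}$ has $b_a$ extensions to $\Gamma_a$. We can therefore label the characters $\chi_{\mathbf i}$ so that $i_1,\dots,i_a$ determine the restriction to $\Gamma_a$. The entry $\prod_a\chi_{\mathbf i}(g_a(j_a))$ then has the form (2). ∎

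Let $v=(2m-1,m-1,\dots,m-1)$, with coordinate sum $b=m+p(m-1)$. Define
$$\Lambda=\Big\{mz+tv:\ z\in\mathbb Z^p,\ \textstyle\sum_az_a=0,\ t\in\mathbb Z\Big\}.$$

**Lemma 2.** *The lattice $\Lambda$ has index $m^{p-1}b$ in $\mathbb Z^p$. Its only point in $[-(m-1),2m-2]^p$ is zero.*

*Proof.* The coordinate sum maps $\Lambda$ onto $b\mathbb Z$. The sum-zero part of $\Lambda$ has index $m^{p-1}$ in that of $\mathbb Z^p$. This gives the index.

Let $e=mz+tv$ lie in the box. Then $-p(m-1)\le tb\le2p(m-1)$. Since $b>p(m-1)$, we have $t\in\{0,1\}$.

If $t=0$, the entries of $e$ are multiples of $m$ greater than $-m$. They are nonnegative and sum to zero, so $e=0$.

If $t=1$, the entries are congruent to $-1$ modulo $m$ and at most $2m-2$. Each is therefore at most $m-1$, so their sum is less than $b$. This is a contradiction. ∎

Let $M$ be the character table of $\Gamma=\mathbb Z^p/\Lambda$. It is Monarch by Lemma 1, and $M/\sqrt N$ is unitary. Let $\mathrm{Pad}$ place entry $\mathbf j$ at $\mathbf j+\Lambda$. These positions are distinct by Lemma 2.

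By the convolution theorem, the output at $\mathbf r+\Lambda$ is the sum of $k_{\mathbf j}u_{\mathbf j'}$ over $\mathbf j+\mathbf j'-\mathbf r\in\Lambda$. By Lemma 2, this condition means $\mathbf j+\mathbf j'=\mathbf r$. Finally, a character evaluated at $\mathbf j+\Lambda$ has the form $\prod_a\zeta_a^{j_a}$, so the scheme is separable. ∎

### A.2 Proof of Theorem 2

For $\nu\in[p+1]$ and $i\in[m]$, put
$$\psi_\nu=\frac{\pi(\nu+1/2)}{p+1},\qquad \theta_{\nu,i}=\frac{\psi_\nu+2\pi i}{m}.$$
For $\delta\in\{0,1/2\}$ and $e\in[p+1]$, define
$$M_\delta[(\nu,\mathbf i),(e,\mathbf j)]=c_e(\psi_\nu)\prod_{a=1}^pc_{m-1-j_a+\delta}(\theta_{\nu,i_a}).$$
Taking $(\nu,i_1)$ and $(e,j_1)$ as the first digits gives the form (2). Inputs occupy the columns with $e=0$, so the scheme is separable.

**Conditioning.** We have
$$M_\delta=\mathrm{diag}_\nu(\Phi_\nu^{\otimes p})\,(V\otimes I_n),$$
where $V[\nu,e]=c_e(\psi_\nu)$ and $\Phi_\nu[i,j]=c_{m-1-j+\delta}(\theta_{\nu,i})$. Discrete cosine orthogonality gives $V^\top V=(p+1)\,\mathrm{diag}(1,2,\dots,2)$.

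For an integer $|q|<2m$, the average of $\cos q\theta_{\nu,i}$ over $i$ is $1$ if $q=0$, is $\cos\psi_\nu$ if $|q|=m$, and is zero otherwise. So the entry of $\Phi_\nu^\top\Phi_\nu/m$ at positive frequencies $d,d'$ is
$$2\cdot\mathbf 1[d=d']+2\cos\psi_\nu\cdot\mathbf 1[d+d'=m].$$
Frequency zero, when present, contributes a separate diagonal entry 1.

The eigenvalues thus belong to $\{1,\,2\pm2\cos\psi_\nu\}$. They lie in $[(p+1)^{-2},4]$, because
$$2-2|\cos\psi_\nu|\ge4\sin^2\frac{\pi}{4p+4}\ge(p+1)^{-2}.$$
This proves invertibility and the bound on the condition numbers.

**Correctness.** Let $j,j'\in[m]$ and $r=j+j'$. Then
$$c_{m-1/2-j}\,c_{m-1/2-j'}=c_{2m-1-r}+2\cos((j-j')\theta).$$
Also $c_m=c_mc_0$, and $c_{m+d}=c_mc_d-c_{m-d}$ for $1\le d<m$. Hence, modulo constant linear combinations of $c_0,\dots,c_{m-1}$, the product equals $c_mc_{m-1-r}$ if $r<m$, and zero otherwise.

In row $(\nu,\mathbf i)$, every $c_m(\theta_{\nu,i_a})$ equals $w=2\cos\psi_\nu$. Multiply the identities for the $p$ axes and sum against $k_{\mathbf j}u_{\mathbf j'}$. The entrywise product in this row becomes
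$$\sum_{e=0}^p\ \sum_{\mathbf r\in[m]^p}y_{e,\mathbf r}\,w^e\prod_ac_{m-1-r_a}(\theta_{\nu,i_a}).$$
The coefficients $y_{e,\mathbf r}$ do not depend on the row, and $y_{p,\mathbf r}=(k*u)_{\mathbf r}$.

Since $c_e(\psi_\nu)$ is a monic polynomial of degree $e$ in $w$, changing from the powers $w^e$ to this basis preserves the coefficients with $e=p$. These are the last $n$ entries returned by $M_0^{-1}$. ∎

## B Missing Details from Section 4

### B.1 Proof of Theorem 3

The following lemma isolates the cost of one axis. Let $\mathcal T=\mathbb F[x]/(x^m)$.

**Lemma 3.** *Let $\mathcal M$ be a finite-dimensional $\mathcal T$-module. Let $H:\mathcal T\to\mathbb F^N$ be linear, with no coordinate identically zero. For a subspace $V\subseteq\mathbb F^N$, put*
$$V'=\mathrm{span}\{Hk\odot v:\ k\in\mathcal T,\ v\in V\}.$$
*Suppose that $\pi:V\to\mathcal M$ and $\pi':V'\to\mathcal M$ are linear, that $\pi$ is onto, and that $\pi'(Hk\odot v)=k\,\pi(v)$ for all $k$ and $v$. Then*
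$$\dim V'\ge\dim V+\dim x\mathcal M.$$

*Proof.* For $0\le t\le m$, let $Z_t$ be the set of coordinates that do not vanish identically on $H(x^t\mathcal T)$. Then
$$[N]=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_m=\emptyset.$$
Let $V_t$ consist of the vectors in $V$ that vanish on $Z_t$. Thus $0=V_0\subseteq\dots\subseteq V_m=V$.

For $t<m$, choose $k_t\in x^t\mathcal T$ such that $Hk_t$ has support exactly $Z_t$. This is possible because finitely many proper subspaces cannot cover a real or complex vector space. Define
$$W_t=Hk_t\odot V_{t+1}\subseteq V'.$$
Multiplication by $Hk_t$ on $V_{t+1}$ has kernel $V_t$, so $\dim W_t=\dim V_{t+1}-\dim V_t$. Vectors in $W_t$ are supported on $Z_t\setminus Z_{t+1}$. These sets are disjoint, so the sum $W=\bigoplus_{t<m}W_t$ is direct and has dimension $\dim V$.

Let $v\in V_{t+1}$. Since $xk_t\in x^{t+1}\mathcal T$, the vector $H(xk_t)$ is supported in $Z_{t+1}$, where $v$ vanishes. Therefore
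$$x\,\pi'(Hk_t\odot v)=xk_t\,\pi(v)=\pi'(H(xk_t)\odot v)=0.$$
So $W$ lies in the kernel of $x\pi':V'\to x\mathcal M$. Taking $k=1$ in the hypothesis shows that this map is onto. Rank–nullity completes the proof. ∎

Now take an exact separable scheme. Delete the coordinates where $K$ has a zero row, so that no $K_a$ has a zero row. For univariate $k_a\in\mathcal T$, exactness says
$$C(K_1k_1\odot\dots\odot K_pk_p\odot Uu)=k_1(x_1)\cdots k_p(x_p)\,u\quad\text{in }\mathcal A. \tag{3}$$
Define
$$V^{(0)}=\mathrm{im}\,U,\qquad V^{(a)}=\mathrm{span}\big(K_a\mathcal T\odot V^{(a-1)}\big),$$
and define $\pi_a:V^{(a)}\to\mathcal A$ by
$$\pi_a(v)=C(v\odot K_{a+1}1\odot\dots\odot K_p1).$$
Here $1$ denotes the constant polynomial.

By (3), each $\pi_a$ is onto. Applying (3) to the spanning vectors of $V^{(a-1)}$ also gives
$$\pi_a(K_ak\odot v)=k(x_a)\,\pi_{a-1}(v).$$
Apply Lemma 3 with $\mathcal M=\mathcal A$ and with $x$ acting as $x_a$. Since $\dim x_a\mathcal A=n-n/m$, each step adds at least that many dimensions. As $\dim V^{(0)}\ge n$,
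$$N\ge\dim V^{(p)}\ge n+p(n-n/m)=\beta n.\qquad∎$$

### B.2 Proof of Theorem 4

Restrict both inputs and the output to the indices $(j,0,\dots,0)$. Then (1) becomes univariate causal convolution of length $m$.

The column digits $2,\dots,p$ are now fixed in each of the three Monarch matrices. By (2), their restricted entries have the forms
$$\lambda_{\mathbf i}K'[i_1,j],\qquad \mu_{\mathbf i}U'[i_1,j],\qquad \eta_{\mathbf i}C'[j,i_1].$$
For each $i_1$, absorb the scalar $\sum_{i_2,\dots,i_p}\lambda_{\mathbf i}\mu_{\mathbf i}\eta_{\mathbf i}$ into the corresponding column of $C'$. This gives an exact univariate scheme of length $b_1$. Theorem 3 with $p=1$ gives $b_1\ge2m-1$. ∎

### B.3 Proof of Theorem 5

In the remaining lower bounds, we scale the rows of $K$ and $U$ to unit norm, so that $\gamma=\sum_i\|C_i\|$. A zero term is given unit rows and a zero column. Let $L_k$ be multiplication by $k$ in $\mathcal A$, and let $L'_k=C\,\mathrm{diag}(Kk)\,U$. The error assumption says
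$$\|L'_k-L_k\|\le\varepsilon\|k\|. \tag{4}$$

**Lower Bound.** By (4), $L'_1$ is invertible and its inverse has norm at most 2. Since $N=n$, the matrices $C$, $U$ and $\mathrm{diag}(K1)$ are invertible. Thus the matrices $X_a=(L'_1)^{-1}L'_{x_a}$ are simultaneously diagonalizable:
$$X_a=\sum_i\lambda_{a,i}P_i,\qquad P_i=U^{-1}e_ie_i^\top U=(K_i1)(L'_1)^{-1}C_iU_i.$$
In particular, $\sum_i\|P_i\|\le2\gamma$.

By (4), $\|X_a-L_{x_a}\|\le4\varepsilon$. Also $\|L_{x_a}\|=1$. So a product of $q\le pm$ of the $X_a$ differs from the corresponding product of the $L_{x_a}$ by at most
$$(1+4\varepsilon)^q-1\le8q\varepsilon\le\tfrac12.$$
Since $L_{x_a}^m=0$, we get $|\lambda_{a,i}|^m\le\|X_a^m\|\le8m\varepsilon$. Since $\prod_aL_{x_a}^{m-1}$ has norm 1, we also get
$$\tfrac12\le\Big\|\prod_aX_a^{m-1}\Big\|\le2\gamma\,(8m\varepsilon)^{p(m-1)/m}.$$
The exponent on the right is $\beta-1$.

**Upper Bound.** Choose $\rho>0$ with $\rho^m=\varepsilon/\sqrt n$. Evaluate each variable at $\rho$ times the $m$-th roots of unity, multiply, and interpolate. This computes the product modulo all $x_a^m-\rho^m$.

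The error is entrywise at most $\rho^m$ times the cyclic convolution of $|k|$ and $|u|$. Its norm is therefore at most $\rho^m\sqrt n\,\|k\|\|u\|$. The rows of $K$ and $U$ have norm at most $\sqrt n$, and the columns of $C$ have norm at most $\rho^{-p(m-1)}/\sqrt n$. Hence $\gamma\le n^{3/2}\rho^{-p(m-1)}$. ∎

### B.4 Proof of Theorem 6

We use the standard maximum-volume principle. From a finite spanning family of linear forms, choose a basis with the largest absolute determinant. By Cramer's rule, every form in the family has modulus at most 1 on every vector of the dual basis.

Taking $u=1$ in the error bound and using $\varepsilon\le1/2$ gives
$$\|k\|\le2\gamma\max_i|K_ik|. \tag{5}$$
In particular, $K$ is injective and $\gamma\ge1/2$.

**Part (a).** Apply the principle to the rows of $K$, on the polynomials with zero constant term. We obtain a set $S$ of $n-1$ rows, with dual vectors $v_i$. Put
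$$f=1-\sum_{i\in S}(K_i1)v_i.$$
Then $f(0)=1$, $K_if=0$ for $i\in S$, and $|K_if|\le n$ for all $i$.

So $L'_f$ has rank at most $N-(n-1)=s$ and norm at most $n\gamma$. By (4) and (5), it lies within $2n\gamma\varepsilon$ of $L_f$. All singular values of $L_f$ are therefore at most $2n\gamma$, and $n-s$ of them are at most $2n\gamma\varepsilon$.

The matrix $L_f$ is triangular with unit diagonal. Hence
$$1=\det L_f\le(2n\gamma)^n\varepsilon^{n-s}.$$
Since $n-s=2n-1-N$, this is (a).

For (b), we make rows vanish only when this can be done with controlled coefficients.

**Lemma 4.** *Let $1\le q<n\le\tau$ and $\rho>0$. Let $\lambda_i$ be finitely many linear forms on the polynomials of degree at most $q$, with $|\lambda_i(1)|\le1$. Then there are a set $S$ of these forms, a set $J\subseteq\{0,\dots,q\}$ with $0\in J$ and $|S|+|J|=q+1$, and polynomials $f_j$ $(j\in J)$ of degree at most $q$, such that:*

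1. *$\lambda_i(f_j)=0$ for $i\in S$, and $|\lambda_i(f_j)|\le\tau$ for all $i$;*
2. *the coefficients of $f_j(\rho x)$ have modulus at most 1, and for $j'\in J$ its coefficient of $x^{j'}$ is $\mathbf 1[j=j']$;*
3. *the nonconstant coefficients of $f_0(\rho x)$ have modulus at most $n/\tau$.*

*Proof.* Add the forms $\tau\rho^t[x^t]$ for $1\le t\le q$, where $[x^t]$ extracts a coefficient. Apply the maximum-volume principle on the polynomials with zero constant term.

Let $S$ be the set of chosen original forms, with dual vectors $v_i$. Let $J\setminus\{0\}$ index the chosen added forms, and let $f_j$ be $\tau$ times the corresponding dual vector. Put $f_0=1-\sum_{i\in S}\lambda_i(1)v_i$. Properties 1–3 follow from duality, the bound 1 on dual vectors, and $|S|\le n-1$. ∎

**Part (b).** Suppose the bound fails. Then, for fixed $n$ and $N$, some sequence of schemes has $\varepsilon\gamma^{1+s/h}\to0$. Set
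$$\tau=(\varepsilon\gamma^{1+s/h})^{-1/8},\qquad \rho=(\tau^3\gamma)^{-1/h}.$$
Then $\tau\to\infty$. We may assume $\tau\ge n$, and hence $\rho\le1$.

Apply Lemma 4 to the rows of $K$ with $q=n-1$, obtaining $S$, $J$ and $f_j$. Apply it again to the rows $U_i$ with $i\notin S$ and with $q=s$, obtaining $S'$, $J'$ and $g_{j'}$. The outputs
$$y_{jj'}=C(Kf_j\odot Ug_{j'})$$
have norm at most $\tau^2\gamma$. They lie in the span of the columns of $C$ outside $S\cup S'$. The number of these columns is
$$N-(n-|J|)-(s+1-|J'|)=|J|+|J'|-2. \tag{6}$$

By (5), $\|f_j\|\le2\tau\gamma$. By property 2, $\|g_{j'}\|\le\sqrt n\,\rho^{-s}$. Since $s/h\le2$,
$$\|y_{jj'}-f_j*g_{j'}\|\le2\sqrt n\,\tau^7\varepsilon\gamma^{1+s/h}=\frac{2\sqrt n}{\tau}\to0. \tag{7}$$
The substitution $x\mapsto\rho x$ preserves truncated products and does not increase norms, so (7) still holds after it.

Pass to a subsequence along which $J$ and $J'$ are fixed and all $f_j(\rho x)$ and $g_{j'}(\rho x)$ converge. Let $F$ and $G$ be the spans of the respective limits. By properties 2 and 3, we have $\dim F=|J|$ and $\dim G=|J'|$, and both spaces contain 1.

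Let $F*G$ be the span of the truncated products. Rank cannot increase in a limit, so (6) and (7) give
$$\dim(F*G)\le\dim F+\dim G-2. \tag{8}$$

For $t\ge h$, the coefficient of $x^t$ in $y_{jj'}(\rho x)$ has modulus at most $\tau^2\gamma\rho^h=1/\tau$. Every element of $F*G$ thus has degree less than $h$. Both $F$ and $G$ lie in $F*G$, because both contain 1. So degrees in $F$ are at most $h-1$, and degrees in $G$ are at most $\min\{h-1,s\}$. Whether $h=\lceil n/2\rceil$ or $h=n-s$, these two bounds sum to at most $n-1$. No product is therefore truncated.

The nonzero elements of a $d$-dimensional space of polynomials have exactly $d$ distinct degrees. Sets of $d$ and $d'$ integers have at least $d+d'-1$ distinct sums. Hence
$$\dim(F*G)\ge\dim F+\dim G-1,$$
which contradicts (8).

**Upper Bound.** Choose $\rho>0$ with $\rho^N=\varepsilon/\sqrt n$. Evaluate at $\rho$ times the $N$-th roots of unity, multiply, interpolate, and keep the first $n$ coefficients.

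The error in coefficient $r$ is $\rho^N$ times coefficient $r+N$ of the untruncated product. That product has norm at most $\sqrt n\,\|k\|\|u\|$, so the scheme has error at most $\varepsilon$. The rows of $K$ and $U$ have norm at most $\sqrt n$, and the columns of $C$ have norm at most $\sqrt n\,\rho^{-(n-1)}/N$. Therefore
$$\gamma\le n^{3/2}\rho^{-(n-1)}\le n^2\varepsilon^{-(n-1)/N}.\qquad∎$$
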